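# REPLAY-GAP THRESHOLDS BY TELESCOPING: A SHORT PROOF AND A BURST-INDEPENDENT STEP RANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online logistic regression on an interfering pair retains a rarely replayed example if the ratios of successive replay times stay a fixed distance below a sharp threshold. Anonymous (2026) proved this using a planar invariant region and a contraction argument. We give a short scalar proof. Adding back what the bursts remove from the exponentiated common margin produces a quantity asymptotically proportional to time. The replay-gap hypothesis then becomes one inequality between each preburst rare margin and its predecessors. Applying it at running minima, and then at the lower limit, proves retention. Sharpness follows by comparing two growth rates. The only step restriction is $\eta\|z_2\|^2\le4$, where $z_2$ is the rare example. This range does not depend on the burst size and contains both cases of the original theorem. The proof also gives a larger guaranteed margin.

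## 1 INTRODUCTION

Why should irregular replay have the same retention threshold as geometric replay? Anonymous (2026, Theorem 2) shows that it does, for any noncollinear interfering pair and any fixed burst size $B$. That proof treats the state after each burst as a point in the plane. It constructs a region preserved by every subcritical ratio, verifies invariance along two curved boundaries, and shows that the iterates approach the region. A unit-step case needs a second invariance proof, and sharpness rests on convergence to a reference cycle.

Our main result is a proof of the whole theorem that needs no invariant region, contraction estimate or reference cycle. A telescoping sum bounds each preburst rare margin in terms of the earlier ones. The bound is monotone in all of them, so it suffices to examine the case where they are equal. In that case one algebraic identity gives the threshold.

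The argument also weakens the hypotheses. It admits steps at least $4B$ times as large as the original general bound. It replaces the lower bound on replay ratios by the requirement that the gaps tend to infinity.

**Relation to prior work.** The problem, the burst response $S_B$ and the threshold are due to Anonymous (2026), whose proof is the only earlier one we know. We also take four elementary ingredients from that paper: the monotonicity of $S_B$, the exponential coordinates, the asymptotically constant effect of a common step in those coordinates, and the reduction to preburst margins. All four are rederived below. The new ingredients are the clock (7) and the scalar inequality (11) that it yields. Our two averaging steps are instances of the classical Stolz–Cesàro argument. Passing to a lower limit in a recursion is also standard; its counterpart for differential equations is the fluctuation method (Hirsch et al., 1985).

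Other analyses concern different schedules or update rules. Soudry et al. (2018) identify the max-margin bias of full-batch gradient descent on separable data. Jung et al. (2025, Theorems 3.1–3.2) prove loss and directional convergence when tasks are visited cyclically, so that each has positive frequency. Evron et al. (2023, Theorem 3.1) relate weakly regularized training to sequential projections, with each task trained to convergence. Dai et al. (2026) bound the rehearsal gaps of a class-balanced scheduler and measure its effect on accuracy. Our proof uses none of these results.

## 2 MODEL

We keep the setting and notation of Anonymous (2026). The signed common and rare examples are
$$z_1=(a,0),\qquad z_2=(-b,c),\qquad a,b,c>0.$$
Every noncollinear pair with negative inner product has this form in an orthonormal basis of its span. For a schedule $i_n\in\{1,2\}$, the iterates $w_n=(u_n,v_n)$ satisfy
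$$w_n=w_{n-1}+\frac{\eta z_{i_n}}{1+\exp(z_{i_n}\cdot w_{n-1})}.\tag{1}$$
*Eventual all-time retention* means that both margins $z_1\cdot w_n$ and $z_2\cdot w_n$ are positive for all large $n$.

Fix an integer $B\ge1$. Put $Q=b^2+c^2$, $\kappa=b/(ac^2)$, and
$$F(m)=m+\frac{\eta Q}{1+e^m},\qquad S_B(m)=\frac{F^B(m)-m}{Q},\qquad R_{c,B}=e^{S_B(0)/\kappa},\tag{2}$$
where $F^B$ is the $B$-fold iterate. A burst of $B$ rare updates that starts at rare margin $m$ ends at rare margin $F^B(m)$ and moves the iterate by $S_B(m)z_2$.

A *sparse burst schedule* uses $z_2$ at the times $t_k,\dots,t_k+B-1$ and $z_1$ at all other times, where
$$t_{k+1}-t_k\longrightarrow\infty.\tag{3}$$
The initialization and any finite prefix of updates may be arbitrary.

## 3 THE SHARP THRESHOLD FOR A BURST-INDEPENDENT STEP RANGE

**Theorem 1 (Sharp replay-gap threshold).** *Let $B\ge1$ and $0<\eta Q\le4$. The following hold for every sparse burst schedule, every initialization and every finite initial update prefix.*

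*(i) If $\limsup_k t_{k+1}/t_k\le R_+<R_{c,B}$, then $z_1\cdot w_n\to\infty$ and*
$$\liminf_{n\to\infty}z_2\cdot w_n\ \ge\ Q\kappa\log\frac{R_{c,B}}{R_+}\ >\ \frac ba\log\frac{R_{c,B}}{R_+}\ >\ 0.\tag{4}$$
*In particular, the schedule has eventual all-time retention.*

*(ii) If $t_k/R_{c,B}^{\,k}$ is unbounded, then $z_2\cdot w_n<0$ for infinitely many $n$.*

This contains Theorem 2 of Anonymous (2026), as the following comparison shows.

- **Step size.** That theorem assumes either $B\eta\le\min\{b/(aQ),\,1/Q,\,2c^2/Q^2\}$ or $a=b=c=\eta=B=1$. These give $\eta Q\le1/B$ and $\eta Q=2$, respectively.
- **Retention.** It assumes $1<R_-\le t_{k+1}/t_k\le R_+<R_{c,B}$ eventually. Then $t_{k+1}-t_k\ge(R_--1)t_k\to\infty$, so (i) applies. Its margin bound is the smaller of the two in (4).
- **Sharpness.** Given $C>R_{c,B}$, choose $R\in(R_{c,B},C)$ and $t_k=\lfloor R^k\rfloor$ for large $k$. The ratios are eventually below $C$, and (ii) gives infinitely many strict misclassifications.

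**Proof mechanism.** Let $Z_k$ and $X_k$ be the values of $e^{z_1\cdot w}$ just before and just after burst $k$, and let $D_k=\sum_{j\le k}(Z_j-X_j)$. Each late common step adds about $\eta a^2$ to $e^{z_1\cdot w}$, so $X_k+D_k\sim\eta a^2t_k$. For any $R>R_+$, the ratio hypothesis therefore gives
$$Z_{k+1}\le RX_k+(R-1)D_k\qquad\text{for all large }k.$$
After normalization, the left side is a decreasing function of the next preburst rare margin. The right side is a weighted sum of nonincreasing functions of the earlier ones. Replacing all these margins by a single value $m$ yields $S_B(m)\le\kappa\log R$, which forces $m>0$ when $R<R_{c,B}$. Monotonicity justifies the replacement both at a running minimum and at the lower limit. Appendices A–C contain the complete proof.

## 4 THE EXACT WORST-CASE MARGIN

Anonymous (2026, Proposition 1) computes the limiting preburst margin for geometric replay. The proof of Theorem 1 shows that no irregular schedule with the same upper ratio does worse.

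**Corollary 2 (Geometric replay is the worst case).** *Let $0<\eta Q\le4$ and $1<R_+<R_{c,B}$, and let $m_*>0$ solve $S_B(m_*)=\kappa\log R_+$. Every schedule in Theorem 1(i) satisfies $\liminf_n z_2\cdot w_n\ge m_*$. Equality holds for $t_k=\lfloor R_+^k\rfloor$.*

*Proof.* The root exists and is unique because $S_B$ is continuous, strictly decreasing, and tends to zero at $+\infty$. The lower bound follows from (12). If it were strict for $t_k=\lfloor R_+^k\rfloor$, then (13) would apply with some $m>m_*$ and give $t_k=o(R_+^k)$, a contradiction. □

## 5 INTERPRETATION, COMPARISON, AND LIMITS

**What the proof replaces.** Table 1 matches the stages of the two arguments. Here the step restriction serves only to ensure that a larger starting margin gives a smaller burst response and no smaller final margin. Both properties follow from $0\le F'<1$, which is preserved under iteration. This is why $B$ does not appear in the step range.

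Table 1: Stages of the two proofs. Appendix labels on the left refer to Anonymous (2026).

| Original proof | Present proof |
|---|---|
| Two-sided growth bounds and a perturbed planar recursion (A.2) | The clock of Lemma 3 |
| An invariant region, checked by four derivative estimates (D.1–D.2) | Two monotone functions and identity (10) |
| Compactness and contraction toward the region (D.3) | Two applications of inequality (11) |
| Separate unit-step invariance (E) | Not needed |
| Sharpness by convergence to a reference cycle (A.1, A.3–A.4, B) | The growth bound (13) |

**What is not covered.** Like the original theorem, Theorem 1 does not decide the critical schedule $t_k=\lfloor R_{c,B}^k\rfloor$. For $\eta Q>4$ the map $F$ is not monotone and the retention argument does not apply; we do not claim that the constant 4 is optimal. The local results of Anonymous (2026) for $\eta Q<8$ and its multi-example results are separate theorems, which we do not reprove.

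## REPRODUCIBILITY STATEMENT

The proofs are self-contained and use only elementary calculus. No claim relies on numerical computation.

## REFERENCES

Anonymous. Replay-gap thresholds: Sharp burst guarantees and coupled retention. Manuscript under review for ICLR 2027, 2026.

Congren Dai, Nat Roongjirarat, and Fei Ye. Beyond class marginals: Bounding rehearsal gaps without freezing class co-occurrence. arXiv:2609.25735, 2026.

Itay Evron, Edward Moroshko, Gon Buzaglo, Maroun Khriesh, Badea Marjieh, Nathan Srebro, and Daniel Soudry. Continual learning in linear classification on separable data. In *International Conference on Machine Learning*, 2023. arXiv:2306.03534.

Warren M. Hirsch, Herman Hanisch, and Jean-Pierre Gabriel. Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior. *Communications on Pure and Applied Mathematics*, 38, 1985.

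Hyunji Jung, Hanseul Cho, and Chulhee Yun. Convergence and implicit bias of gradient descent on continual linear classification. In *International Conference on Learning Representations*, 2025. arXiv:2504.12712.

Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19, 2018.

**Proof dependencies.** Appendix A records the effect of a burst and constructs the clock. Appendix B proves Theorem 1(i), and Appendix C proves Theorem 1(ii). Each of the last two uses only Appendix A.

## A BURST IDENTITIES AND THE CLOCK

Write $S=S_B$, $\alpha=\eta a^2$, $\chi=b/a$, $\mu=ab$ and $\nu=1/\kappa=c^2/\chi$, so that $\mu+\nu=Q/\chi$. After discarding finitely many bursts and renumbering, we may assume that the bursts are disjoint and that the arbitrary prefix ends before $t_1$. This changes none of the hypotheses.

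Since $0<\eta Q\le4$, we have $F'(m)=1-\eta Qe^m/(1+e^m)^2\in[0,1)$. By the chain rule, $(F^B)'\in[0,1)$ as well. Each application of $F$ adds an amount in $(0,\eta Q)$. Hence
$$F^B\text{ is nondecreasing},\qquad S\text{ is strictly decreasing},\qquad 0<S<B\eta.\tag{5}$$

Define
$$m_k=z_2\cdot w_{t_k-1},\qquad Z_k=e^{au_{t_k-1}},\qquad X_k=e^{au_{t_k+B-1}},\qquad Y_k=e^{cv_{t_k-1}/\chi}.$$
Burst $k$ adds $S(m_k)(-b,c)$ to $(u,v)$, and common steps do not change $v$. Therefore
$$Z_k/Y_k=e^{-m_k/\chi},\qquad X_k=e^{-\mu S(m_k)}Z_k,\qquad Y_{k+1}=e^{\nu S(m_k)}Y_k.\tag{6}$$
The clock $\tau_k$ adds back what the bursts have removed:
$$D_k=\sum_{j=1}^k(Z_j-X_j),\qquad \tau_k=X_k+D_k,\qquad\text{so that}\quad \tau_{k+1}=Z_{k+1}+D_k.\tag{7}$$

**Lemma 3 (Clock).** *For every sparse burst schedule, $z_1\cdot w_n\to\infty$ and $\tau_k/t_k\to\alpha$.*

*Proof.* A common step raises the common margin $x=au$ by $\alpha/(1+e^x)$. A burst lowers it by less than $\mu B\eta$. Fix a level $H$. Between bursts $k$ and $k+1$, either $x$ reaches $H$, or each of the $t_{k+1}-t_k-B$ common steps gains at least $\alpha/(1+e^H)$. By (3),
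$$\log Z_{k+1}\ge\min\{H,\ \log Z_k+1\}\qquad\text{for all large }k.$$
Thus $\log Z_k\ge H$ eventually. Since $H$ is arbitrary and $au_n\ge\log Z_k-\mu B\eta$ for $t_k\le n<t_{k+1}$, we get $au_n\to\infty$.

A common step adds $e^x\big(e^{\alpha/(1+e^x)}-1\big)$ to $e^x$, and this increment tends to $\alpha$ as $x\to\infty$. Summing over one gap and using (3) gives
$$\tau_{k+1}-\tau_k=Z_{k+1}-X_k=(\alpha+o(1))(t_{k+1}-t_k).$$
Summing over $k$ gives $\tau_k=(\alpha+o(1))t_k$. □

## B RETENTION BELOW THE THRESHOLD

### B.1 One scalar inequality

Define the positive continuous functions
$$\psi(m)=e^{-F^B(m)/\chi}=e^{-m/\chi-(\mu+\nu)S(m)},\qquad \phi(m)=\psi(m)\,\frac{e^{\mu S(m)}-1}{1-e^{-\nu S(m)}}.\tag{8}$$
They are chosen so that (6) gives
$$X_k=\psi(m_k)\,Y_{k+1},\qquad Z_k-X_k=\phi(m_k)\,(Y_{k+1}-Y_k).\tag{9}$$
Both functions are nonincreasing. For $\psi$ this follows from (5). For $\phi$, note that $(e^{\mu s}-1)/s$ increases and $(1-e^{-\nu s})/s$ decreases on $s>0$. The fraction in (8) therefore increases with $S(m)$, and so decreases with $m$.

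Expanding (8) gives $(e^{\nu S(m)}-1)\phi(m)=e^{-m/\chi}-e^{\nu S(m)}\psi(m)$. Hence, for every $R$,
$$R\psi(m)+(R-1)\phi(m)-e^{-m/\chi}=\big(R-e^{\nu S(m)}\big)\big(\psi(m)+\phi(m)\big).\tag{10}$$

Now assume the hypothesis of Theorem 1(i), and fix $R\in(R_+,R_{c,B})$. Then $R>1$, because the $t_k$ increase. By Lemma 3, $\tau_{k+1}\le R\tau_k$ for all large $k$. By (7), this says $Z_{k+1}\le RX_k+(R-1)D_k$. Dividing by $Y_{k+1}$ and using (6) and (9), we obtain, for all large $k$,
$$e^{-m_{k+1}/\chi}\ \le\ R\,\psi(m_k)+(R-1)\sum_{j=1}^k\frac{Y_{j+1}-Y_j}{Y_{k+1}}\,\phi(m_j).\tag{11}$$
The weights in the sum are positive and telescope to $1-Y_1/Y_{k+1}<1$.

### B.2 Running minima and the lower limit

Suppose that $k$ is large and that $m=m_{k+1}$ is a running minimum, meaning $m\le m_j$ for all $j\le k$. By monotonicity, (11) gives
$$e^{-m/\chi}\le R\psi(m)+(R-1)\phi(m).$$
By (10), $e^{\nu S(m)}\le R<e^{\nu S(0)}$, so $m>0$. A sequence that is unbounded below has infinitely many negative running minima. Hence $(m_k)$ is bounded below, and $Y_k=Z_ke^{m_k/\chi}\to\infty$ by Lemma 3.

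Let $\ell=\liminf_k m_k>-\infty$. The rare margin rises during bursts and falls between them, so $\ell=\liminf_n z_2\cdot w_n$. If $\ell=+\infty$, the required bound is immediate, so assume that $\ell$ is finite.

Given $\epsilon>0$, we have $m_j\ge\ell-\epsilon$ for all but finitely many $j$. The exceptional terms contribute $O(1/Y_{k+1})=o(1)$ to (11). Passing to a subsequence with $m_{k+1}\to\ell$ gives
$$e^{-\ell/\chi}\le R\psi(\ell-\epsilon)+(R-1)\phi(\ell-\epsilon).$$
Let $\epsilon\downarrow0$ and apply (10) to get $e^{\nu S(\ell)}\le R$. Letting $R\downarrow R_+$ then gives
$$S(\ell)\le\kappa\log R_+<S(0).\tag{12}$$
Thus $\ell>0$. By (5), $\ell+QS(\ell)=F^B(\ell)\ge F^B(0)=QS(0)$, and so
$$\ell\ \ge\ Q\big(S(0)-S(\ell)\big)\ \ge\ Q\kappa\log\frac{R_{c,B}}{R_+}.$$
Since $Q\kappa=(b/a)(1+b^2/c^2)>b/a$, this proves (4). The common margin tends to infinity by Lemma 3, which completes the proof of Theorem 1(i). □

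## C FAILURE ABOVE THE THRESHOLD

Consider any sparse burst schedule, and suppose that $m_k\ge m$ for some constant $m$ and all large $k$. Put $\rho=e^{\nu S(m)}>1$. By (5) and (6), eventually $Y_{k+1}\le\rho Y_k$ and $Z_k\le e^{-m/\chi}Y_k$. Hence $Z_k=O(\rho^k)$, and (7) gives $\tau_k\le\sum_{j\le k}Z_j=O(\rho^k)$. By Lemma 3,
$$t_k=O\big(e^{kS(m)/\kappa}\big).\tag{13}$$
For $m=0$ this reads $t_k=O(R_{c,B}^{\,k})$. If $t_k/R_{c,B}^{\,k}$ is unbounded, it follows that $m_k<0$ infinitely often. This proves Theorem 1(ii). □

## AI USAGE DISCLOSURE

An AI system, Claude, developed the proof and wrote this paper.
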